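# How Much Unlabeled Data Can In-Distribution Labels Replace? An Exact log\* Hierarchy for Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Class labels on in-distribution (ID) data can help a learner detect out-of-distribution (OOD) inputs. Du, Sun and Li (2024) studied this benefit for one spectral method. We ask how large it can be when the label-free learner may use any algorithm and more data. In our model, each of $c$ classes lies in a region from a known family. For every integer $k\ge0$ we construct a family on which $O(c)$ labeled samples suffice, while the optimal number of unlabeled samples is $2^{\Theta(c(\log^*c)^k)}$. Labels can therefore be worth superexponentially many samples even when they are not indispensable. We also show that these examples reach the limit. Every family that is learnable without labels for two classes is learnable for $c$ classes from $2^{O(c(\log^*c)^{\ell-2})}$ unlabeled samples, where $\ell$ is a finite combinatorial dimension of the family. The linear dependence of the power of $\log^*c$ on $\ell$ is optimal.

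## 1 Introduction

A deployed classifier should flag inputs that belong to none of its training classes. Anomaly detection learns to do this from unlabeled ID data, whereas OOD detection usually also uses the class labels. Du, Sun and Li (2024) asked what this difference is worth. They compared spectral contrastive representations trained with and without labels, and stated a lower bound on the resulting gap in a surrogate for linear probing error.

Such a comparison leaves open whether a better label-free method, given more data, would close the gap. Sometimes none can. If two classes occupy two intervals, labels locate the space between them, while an unlabeled sample of any fixed size can miss it. Our question concerns the remaining cases.

> ***RQ: When unlabeled data can make up for missing ID labels, how much of it may be needed?***

We study the minimax version of the gap. A binary class hierarchy shows that the answer can be exponential in the number of classes $c$, and Ramsey's theorem gives the upper bound $2^{O(c^2\log c)}$. One might expect $2^{O(c)}$, because the families in question have bounded VC dimension, and multicolor Ramsey numbers are then singly exponential (Fox, Pach and Suk, 2021). We show that this expectation fails, and that the correction is a power of the iterated logarithm.

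Our contributions are the following.

- For each $k$ we construct a family whose unlabeled sample complexity is $2^{\Theta(c(\log^*c)^k)}$ and whose labeled sample complexity is $O(c)$ (Theorem 1).
- We prove that no family with finite unlabeled sample complexity outgrows this hierarchy (Theorem 2).
- We deduce how long the error gap can stay near its largest possible value, against all label-free algorithms (Theorem 3).

## 2 Problem Setup

Let $\mathcal X$ be a nonempty countable input space. Let $\mathcal H$ be a family of subsets of $\mathcal X$, called *regions*, with $\emptyset\in\mathcal H$. A *$c$-class task* consists of:

- regions $h_1,\dots,h_c\in\mathcal H$;
- a distribution of labeled pairs $(x,i)$ with $x\in h_i$ almost surely, whose marginal on $\mathcal X$ is $\mathbb P_{\rm id}$;
- a distribution $\mathbb P_{\rm ood}$ supported outside $\bigcup_i h_i$.

The error of a detector $g:\mathcal X\to\{{\rm id},{\rm ood}\}$ is
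$$\tfrac12\,\mathbb P_{\rm id}(g={\rm ood})+\tfrac12\,\mathbb P_{\rm ood}(g={\rm id}).$$
Learners know $\mathcal H$ and $c$, may be randomized, and see no OOD data. The following are minimax forms of the two detection problems defined by Du et al.

**Definition 1 (Detection with ID labels).** $R_n^{(l)}$ is the infimum, over learners given $n$ i.i.d. labeled pairs, of the worst expected error over all $c$-class tasks.

**Definition 2 (Detection without ID labels).** $R_n^{(u)}$ is the same quantity for learners given $n$ i.i.d. points from $\mathbb P_{\rm id}$.

The *error gap* is $\mathcal G_n=R_n^{(u)}-R_n^{(l)}\in[0,\frac12]$. It differs from the linear probing gap of Du et al., and our bounds neither imply nor contradict theirs.

## 3 Analysis Framework

**Overview.** We first reduce the two risks to combinatorial quantities (Section 3.1). We then build the hard families (Section 3.2) and describe the procedure behind our upper bounds (Section 3.3). The lemmas are proved in Appendix C.

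### 3.1 Isolated Sets and Ladders

Let ${\rm cl}(A)$ be the intersection of all regions containing $A$, or $\mathcal X$ if there are none.

**Definition 3.** A finite set $S$ is *$c$-isolated* if, for each $y\in S$, there are $c$ regions that omit $y$ and together cover $S\setminus\{y\}$. Let $s_c$ be the supremum of the sizes of such sets.

**Definition 4.** A *ladder* is a sequence $x_1,\dots,x_m$ such that, for every $i$,
$$x_i\notin{\rm cl}(\{x_j:j<i\})\quad\text{and}\quad x_i\notin{\rm cl}(\{x_j:j>i\}).$$
Regions witnessing these conditions are a *left* and a *right separator* of $x_i$. The *ladder dimension* $\ell$ is the supremum of the lengths of ladders.

A 1-isolated set is a ladder in any order, and a ladder is 2-isolated. Hence $s_1\le\ell\le s_2$. The next lemma is standard in learning from positive examples.

**Lemma 1.** We have
$$R_n^{(l)}\le\frac{c\,s_1}{2(n+1)},\qquad R_n^{(u)}\le\frac{s_c}{2(n+1)}.$$
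Moreover, for every integer $3\le s\le s_c$ and every $\eta\in(0,1]$,
$$R_n^{(u)}\ge\frac\eta2\Big(1-\frac{n\eta}{s-2}\Big).$$

Take $\eta=\min\{1,(s-2)/(2n)\}$. For $s_c\ge3$, reaching error $\varepsilon<\frac14$ without labels then takes $\Theta(s_c/\varepsilon)$ samples. With labels, $O(cs_1/\varepsilon)$ samples suffice.

### 3.2 Regions Built from Binary Words

For distinct binary words $y,z$ of equal length, let $\delta(y,z)$ be the first position at which they differ. A word $y$ of length $D$ can be isolated by $D$ regions, one for each value of $\delta(y,\cdot)$. We will merge these regions in large groups without creating long ladders.

A *scheme* is a set of words of a common length $D$, each equipped with an ordered partition of $[D]$ into a common number of *parts*. We build schemes, and assign them *ranks*, in three ways.

- **Leaf.** Take any set of at least two words, with parts $\{1\},\dots,\{D\}$. The rank is 0.
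- **Concatenation.** Concatenate one word from each factor, and list the factors' parts in order. The rank is the largest rank of a factor. We write $U^q$ for $q$ equal factors.
- **Join.** Let $U$ and $V$ both have $p$ parts, and let $w_1,\dots,w_N$ be the words of $V$. The words of $U\bowtie V$ are
$$u_1\cdots u_N\;w_{\pi(1)}\cdots w_{\pi(N)},$$
where the $u_i$ are arbitrary words of $U$ and $\pi$ is any permutation. The first $N$ blocks are *heads* and the last $N$ are *tails*. Part number $(i-1)p+a$ is the union of part $a$ of tail $i$ and part $a$ of head $\pi(i)$. The rank is $\max\{{\rm rank}\,U+1,\ {\rm rank}\,V\}$.

**An illustrative example.** Join the leaf $\{0,1\}$ with itself. The words $u_1u_201$ have parts $\{1,3\},\{2,4\}$, and the words $u_1u_210$ have parts $\{2,3\},\{1,4\}$. The tail paired with position 1 always holds 0. In general, the location of a part's head determines the entire content of its tail, and this is what keeps ladders short. Each join roughly exponentiates the length, which is the source of $\log^*$.

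For a leaf $\Lambda$, put $\Sigma_\Lambda(k,0)=\Sigma_\Lambda(0,j)=\Lambda$. For $k,j\ge1$, put
$$\Sigma_\Lambda(k,j)=U^{p_V}\bowtie V^{p_U},\qquad U=\Sigma_\Lambda(k-1,j-1),\quad V=\Sigma_\Lambda(k,j-1),$$
where $p_U$ and $p_V$ are the numbers of parts.

We apply this recursion twice. Let $A_0=\Sigma_\Lambda(k,j)$ for the leaf $\Lambda=\{0,1\}^{16}$, and let $L$ be the length of $A_0$. Let $\Lambda'$ be the leaf whose words are those of $A_0$, and let $A_1=\Sigma_{\Lambda'}(k,j)$.

The *gadget* $\Gamma(k,j,q)$ is the word set of $A_1^q$. Each of its words is a concatenation of words of $A_0$. We call the corresponding intervals of $L$ positions *rows*, and the residue classes modulo $L$ *columns*. Each word has two partitions:

- its *type-0 parts* come from viewing it as a word of a power of $A_0$;
- its *type-1 parts* come from $A_1^q$.

For a word $y$, a bit $b$ and a type-$b$ part $P$ of $y$, define the region
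$$h(y,b,P)=\{z\in\Gamma(k,j,q)\setminus\{y\}:\ \delta(y,z)\in P,\ \ y_{\delta(y,z)}=b\}.$$

**Definition 5.** The input space of $\mathcal H_k$ is the disjoint union of the gadgets $\Gamma(k,j,q)$ over $j\ge0$ and $q\ge1$. Its regions are $\emptyset$ and all the sets $h(y,b,P)$.

**Lemma 2 (Gadget size).** Each type-0 part lies in a row, and each type-1 part lies in a column. Let $D_j$ be the length of $A_1$ and let $\sigma=\sum_{i\le k}\binom ji$. Then $\log^*D_j\le4j+3$. The gadget $\Gamma(k,j,q)$ is $(2qD_j/\sigma)$-isolated and has at least $2^{qD_j/2}$ words.

A *comb* is a family $(z_r)_{r\in Q_0}$ of words in one gadget with the following property. For some word $y$ and bit $b$, the set $Q_0$ lies in a type-$b$ part of $y$, and $\delta(y,z_r)=r$ and $y_r=b$ for all $r\in Q_0$.

**Lemma 3 (Combs).**

(a) Suppose $h(y,b,P)$ contains a set $A$ and omits a word $x$ of the same gadget. If $z\in A$ and $r=\delta(x,z)<\max_{z'\in A}\delta(x,z')$, then $\delta(y,z)=r\in P$ and $x_r=y_r=b$. Choosing one $z$ for each such $r$ therefore gives a comb.

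(b) For every comb there is a map $\rho$ from the nonempty subsets of $Q_0$ to $\{0,\dots,k\}$, monotone under inclusion, with the following property. Each $Q\subseteq Q_0$ with $|Q|\ge2$ divides into a nonempty initial segment $Q^-$ and a nonempty final segment $Q^+$ such that:

- $\rho(Q^-)<\rho(Q)$;
- any region containing one word indexed by $Q^-$ and two indexed by $Q^+$ contains all words indexed by $Q^+$.

### 3.3 Multiscale Descent

Our upper bounds shrink an isolated set to a single point $y$, setting aside *pivots* along the way. We want later pivots to avoid the closures of earlier ones whenever $y$ does. Enforcing this over the whole history in every round would be too costly, so we enforce it over longer histories less often.

Let $g_0=1$ and $g_{i+1}=16^{\sqrt{g_i}}$. These are increasing powers of 4, so each divides the next. An *$i$-window* is an interval $\{ag_i+1,\dots,(a+1)g_i\}$ with $a\ge0$ an integer.

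**Lemma 4 (Descent).** Let $d=s_1<\infty$, and let $S$ be finite with $|S|\ge2$. Suppose each $T\subseteq S$ with $|T|\ge2$ is assigned a nonempty set $B(T)\subseteq T$ and a set $F(T)\subseteq T\setminus B(T)$ with
$$|F(T)|\ge2^{-\alpha|B(T)|}\,|T|.$$
Then there are sets $S=T_0\supset\dots\supset T_\tau=\{y\}$, with $T_t\subseteq F(T_{t-1})$, for which the following holds. Call the elements of $B(T_{t-1})$ the pivots of round $t$, and let $M$ be the total number of pivots.

(a) $\log|S|\le(\alpha+12d^2)M$, and all rounds lie in one $(\log^*M)$-window.

(b) Let $I$ be an $i$-window inside the $(i+1)$-window $I'$. Let $A$ consist of pivots from rounds of $I'$ up to the end of $I$, and let $x$ be a pivot from a round after $I$. If $y\notin{\rm cl}(A)$, then $x\notin{\rm cl}(A)$.

## 4 Theoretical Results

The three theorems below are proved in Appendix B.

### 4.1 Sample Complexity Without Labels

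**Theorem 1 (Every power of $\log^*$ occurs).** For each integer $k\ge0$, the family $\mathcal H_k$ satisfies $s_1\le\ell\le512k+272$ and, as $c\to\infty$,
$$\log s_c=\Theta_k\big(c\,(\log^*c)^k\big).$$

**Theorem 2 (Nothing finite grows faster).** If $\mathcal H$ has ladder dimension $2\le\ell<\infty$, then for all $c\ge2$,
$$\log s_c\le C_\ell\;c\,(\log^*c)^{\ell-2},$$
where $C_\ell$ depends only on $\ell$.

If $\ell=1$ then $s_c=1$, since any two points of an isolated set form a ladder.

### 4.2 Bounds on the Error Gap

**Theorem 3 (Error gap with and without ID labels).** Let $c\ge2$ and $n\ge1$.

1. If $\ell=\infty$, then $R_n^{(u)}=\frac12$. If also $s_1<\infty$, then $\mathcal G_n\to\frac12$.
2. If $2\le\ell<\infty$, then $\mathcal G_n\le2^{C_\ell c(\log^*c)^{\ell-2}}/n$.
3. For each $k$ there is a constant $C'_k$ such that, on $\mathcal H_k$, for all $c\ge C_k'$ and $\varepsilon\in(0,\frac12)$,
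$$\mathcal G_n\ge\tfrac12-\varepsilon\qquad\text{whenever}\qquad \frac{C'_k\,c}{\varepsilon}\le n\le\varepsilon\,2^{c(\log^*c)^k/C'_k}.$$

**Interpretation.** Part 1 is the familiar interval obstruction, and parts 2 and 3 are the new statements. Throughout the range in part 3, a labeled learner is nearly perfect and every label-free learner is close to guessing. For every fixed $C$, this range extends beyond $C^c$ once $c$ is large. Part 2 shows that no longer range is possible, apart from the power of $\log^*c$, unless labels are indispensable. For each large fixed $\ell$, the worst unlabeled sample complexity at constant error is thus
$$2^{\,c\,(\log^*c)^{\Theta(\ell)}}\qquad(c\to\infty).$$

## 5 Related Work

**OOD detection theory.** Our question comes from Du et al. (2024). Yang, Yu and Desell (2025) show that label-free detection fails when the self-supervised objective is independent of the labels. Both works concern particular kinds of representation learning, while our lower bound covers all learners. Fang et al. (2022) and Garov and Chaudhuri (2025) study the learnability of OOD detection. The unlabeled learner in Lemma 1 is the zero-OOD-risk procedure of the latter paper.

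**Learning from positive examples** goes back to Natarajan (1987); see also Kivinen (1995) and Ben-David et al. (2026). Hanneke (2024) characterizes its sample complexity by the 1-centered star number. Our $s_c$ is essentially this number for $c$-fold unions, and we claim no novelty for Lemma 1. Our subject is the growth of $s_c$ with $c$.

**Ramsey theory.** The closest result we know is by Kluk et al. (2026). In a metric setting, they show that a large $c$-comatching, the analogue of a $c$-isolated set, contains a comatching or a double ladder. Their threshold is polynomial in the ladder length, with a degree exponential in $c$. The principle that ladders control the finiteness of $s_c$ is therefore not ours. In our setting it follows by ordering an isolated set and coloring each pair by the indices of the regions with which its points cover each other. A monochromatic clique is a ladder, so $\log s_c=O(\ell c^2\log c)$. Theorem 2 improves both bounds for fixed $\ell$.

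Fox, Pach and Suk (2021) prove a $2^{O(c)}$ Ramsey bound for edge colorings of bounded VC dimension. Their use of iterated-logarithmic scales suggested our windows. Theorem 1 shows that their conclusion does not extend to isolated sets, where each endpoint colors a pair separately. The first-difference map $\delta$ is borrowed from stepping-up arguments (Erdős, Hajnal and Rado, 1965). Our two-parameter recursion is in the spirit of Davenport–Schinzel constructions (Hart and Sharir, 1986).

## 6 Conclusion

When unlabeled data can replace ID labels at all, $2^{c(\log^*c)^{O(1)}}$ samples suffice, and every fixed integer power of $\log^*c$ is attained. These are worst-case results in a noiseless model, and the extremal families are artificial. We have not determined the best power for a given ladder dimension. For $\ell\ge272$ it lies between $\lfloor(\ell-272)/512\rfloor$ and $\ell-2$.

# Appendix

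## A Notation and Elementary Facts

Logarithms have base 2, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most 1. Subsets of $c$-isolated sets are $c$-isolated. Subsequences and reversals of ladders are ladders. A region *splits* a set if it contains some but not all of its elements.

**Fact A.** If $h(y,b,P)$ splits a set $Z$ of words of its gadget, then $y$ begins with the longest common prefix of $Z$.

Otherwise $\delta(y,z)$ would be the same for all $z\in Z$.

**Fact B.** If $c\ge2$ and $M\le Cc(1+\log^*M)^e$, then $M=O_{C,e}(c(\log^*c)^e)$.

Indeed, $(1+\log^*M)^e=O_e(\sqrt M)$ gives $M=O_{C,e}(c^2)$, and hence $\log^*M=O_{C,e}(\log^*c)$.

## B Proofs of Main Theorems

### B.1 Proof of Theorem 1

**Step 1: the lower bound on $s_c$.** For large $c$, put $j=\lfloor(\log^*c-5)/4\rfloor$ and $c_j=2D_j/\sigma$. By Lemma 2, $\log^*c_j\le4j+4<\log^*c$, so $c_j<c$. With $q=\lfloor c/c_j\rfloor$ we have $c/2\le qc_j\le c$. Hence $\Gamma(k,j,q)$ is $c$-isolated, and
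$$\log s_c\ge\frac{qD_j}2=\frac{qc_j\sigma}4\ge\frac c8\binom jk=\Omega_k\big(c(\log^*c)^k\big).$$

**Step 2: a comb that is a ladder in some order has at most $4k+1$ words.** We show by induction that its nonempty index subsets satisfy $|Q|\le4\rho(Q)+1$. This is clear for $|Q|=1$. Otherwise fix $r_0\in Q^-$. At most two words indexed by $Q^+$ follow $z_{r_0}$ in the ladder, because by Lemma 3(b) a third would lie in the closure of its predecessors. Symmetrically, at most two precede it. Thus $|Q|\le4+|Q^-|$, and $\rho(Q^-)<\rho(Q)$ completes the induction.

**Step 3: the local shape of a ladder.** Let $X$ be a ladder of length at least 3. All its points but the last lie in one region, as do all but the first. Hence $X$ lies in one gadget.

Fix $x\in X$. Group the points $z$ preceding $x$ by the value of $\delta(x,z)$, and call the groups the *left teeth* of $x$, ordered by that value. Lemma 3(a), applied to the left separator of $x$, and Step 2 show that there are at most $4k+2$ left teeth.

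We claim that every left tooth other than the first and the last has at most two points. Suppose such a tooth, at position $r_1$, contains $Z=\{z_1,z_2,z_3\}$, listed in ladder order. Take $z_0$ from the first tooth, at position $r_0<r_1$. By Lemma 3(a), there is a bit $b$ such that $x_{r_0}=x_{r_1}=b$ and the positions $r_0,r_1$ lie in a common type-$b$ part. So they share a row if $b=0$ and a column if $b=1$.

Consider any region $h(y',b',P')$ that splits $Z$. By Fact A, $y'$ agrees with $x$ before $r_1$ and has bit $1-b$ at $r_1$. Therefore:

- if the region contains $z_0$, then $r_0\in P'$ and $b'=b$;
- if the region contains $x$, then $r_1\in P'$ and $b'=1-b$.

The right separator of $z_1$ splits $Z$ and contains $x$. It therefore has type $1-b$ and omits $z_0$, so $z_0$ precedes $z_1$. The left separator of $z_3$ then contains $z_0$ and has type $b$.

These two separators meet $Z$ in $\{z_2,z_3\}$ and $\{z_1,z_2\}$. One has its part in the row of $r_1$, and the other has its part in the column of $r_1$.

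The column part has no position after $r_1$ in that row. So the two words of $Z$ in the column separator agree with its defining word, and hence with each other, through the end of the row. Membership in the row separator depends only on this prefix, so it contains both words or neither. But it contains exactly one of them, namely $z_2$. This contradiction proves the claim.

By reversal, the same statements hold for right teeth.

**Step 4: the ladder dimension.** Consider the binary prefix tree of $X$. By Step 3, each root-to-leaf path has at most $8k+4$ branching nodes. Call a branching node *heavy* if both of its sides contain at least five points of $X$.

At a heavy node on the path to $x$, the side not containing $x$ includes a left or right tooth with at least three points. This tooth must be the first or last on its side. Hence each path has at most four heavy nodes.

Descend from the root, entering both sides of each heavy node and only a larger side of every other branching node. This traces at most 16 paths and discards at most four points at each non-heavy node. Therefore
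$$|X|\le16\big(1+4(8k+4)\big)=512k+272.$$

**Step 5: the upper bound on $s_c$.** A $c$-isolated set meets at most $c+1$ gadgets. It therefore suffices to bound a $c$-isolated set $S$ inside one gadget, with $|S|\ge2$.

Split each $T\subseteq S$ with $|T|\ge2$ at the first position where its words differ. Let $F(T)$ be a larger side, and let $B(T)$ consist of one word from the other side. Apply Lemma 4 with $\alpha=1$ and $d\le512k+272$. There is one pivot $x_t$ per round, and $\delta(y,x_t)$ increases strictly with $t$.

Let $h$ be a region omitting $y$. By Lemma 3(a), the pivots in $h$ other than the last form a comb. We claim that if a nonempty index set $Q$ of this comb has $\rho(Q)\le m$ and its rounds lie in one $i$-window, then
$$|Q|\le f(m,i):=2\binom{m+i}{m}-1.$$

We use induction on $m+i$. If $m=0$ or $i=0$, then $|Q|=1$. Otherwise we may assume $|Q|\ge2$, and induction gives $|Q^-|\le f(m-1,i)$.

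Suppose $|Q^+|\ge2$. Let $A$ consist of one pivot indexed by $Q^-$ and the first two indexed by $Q^+$. Let $I$ be the $(i-1)$-window containing the round of the last of these. By Lemma 3(b), every pivot indexed by $Q^+$ lies in ${\rm cl}(A)$. Since $A\subseteq h$, we have $y\notin{\rm cl}(A)$, so by Lemma 4(b) none of these pivots comes after $I$. Thus all but the first lie in $I$, and
$$|Q^+|\le1+f(m,i-1).$$
This also holds when $|Q^+|=1$. The claim follows from $f(m-1,i)+f(m,i-1)+1=f(m,i)$.

Put $J=\log^*M$. Each region omitting $y$ contains at most $f(k,J)+1\le2(J+1)^k$ pivots, and $c$ such regions cover all the pivots. So $M\le2c(J+1)^k$. Fact B and Lemma 4(a) give $\log|S|=O_k(c(\log^*c)^k)$. ∎

### B.2 Proof of Theorem 2

Let $S$ be $c$-isolated with $|S|\ge2$, and put $d=s_1\le\ell$.

**Step 1: choosing the pivots.** Fix $T\subseteq S$ with $|T|\ge2$, and call a region *proper* if it does not contain $T$. By isolation, each point of $T$ lies in a proper region. Let $F$ be a largest intersection of $T$ with a proper region, and put $K=|T|/|F|>1$. We will find a nonempty $B\subseteq T\setminus F$ such that
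$$K<3(|B|+1)^{d+1}\quad\text{and}\quad|h\cap B|\le d\ \text{ for every proper }h.$$

Let $m=\lfloor(K/3)^{1/(d+1)}\rfloor$. If $m\le1$, any single point of $T\setminus F$ will do. Otherwise draw $m$ points independently and uniformly from $T$, and consider two kinds of bad event:

- a drawn point lies in $F$;
- a drawn point lies in ${\rm cl}(A)$, where $A$ consists of at most $d$ other draws and $T\not\subseteq{\rm cl}(A)$.

Such a closure lies in a proper region, so each bad event has probability at most $1/K$. There are at most $m+m^{d+1}\le2K/3$ bad events, so some outcome avoids them all. Let $B$ be the set of points drawn in that outcome.

The draws are distinct, since no singleton has a closure containing $T$. If a proper region contained more than $d$ points of $B$, Lemma 5(a) below would produce a bad event. So $B$ is as required. In particular, $K\le2^{(d+3)|B|}$.

Apply Lemma 4 with these choices and $\alpha=d+3$.

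**Step 2: free sets of rounds are short.** Fix a region $h$ omitting the final point $y$. It is proper in every round, so it contains at most $d$ pivots per round. Call round $t$ *active* if $h$ contains one of its pivots, and fix such a pivot $x_t$. Call a set of active rounds $t_1<\dots<t_m$ *free* if each $x_{t_a}$ lies outside ${\rm cl}(\{x_{t_1},\dots,x_{t_{a-1}}\})$.

For a free set, the sequence $x_{t_1},\dots,x_{t_m},y$ is a ladder. Freeness supplies the left separators of the pivots, and $h$ is a left separator of $y$. The region defining $F(T_{t-1})$ is a right separator of $x_t$. Hence $m\le\ell-1$.

**Step 3: counting active rounds.** We claim that, for $m\ge1$, an $i$-window with no free set larger than $m$ has at most $\binom{i+m-1}{m-1}$ active rounds. This is clear for $i=0$.

Consider such an $(i+1)$-window, and let $I_1<\dots<I_q$ be its $i$-windows that contain active rounds. By Lemma 4(b), a free set in $I_a$ stays free when we append one active round from each of $I_{a+1},\dots,I_q$. A single active round is free, so $q\le m$. Also, $I_a$ has no free set larger than $m-(q-a)$. By induction, the number of active rounds is at most
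$$\sum_{v=1}^m\binom{i+v-1}{v-1}=\binom{i+m}{m-1}.$$

**Step 4: conclusion.** Apply Step 3 with $m=\ell-1$ and $i=\log^*M$. All pivots are covered by $c$ regions omitting $y$, so
$$M\le cd\,(1+\log^*M)^{\ell-2}.$$
Fact B and Lemma 4(a) finish the proof. ∎

### B.3 Proof of Theorem 3

For part 1, $s_c\ge s_2\ge\ell=\infty$. Take $\eta=1$ and $s\to\infty$ in Lemma 1, and use its bound on $R_n^{(l)}$.

Part 2 follows from $\mathcal G_n\le R_n^{(u)}$, Lemma 1 and Theorem 2.

For part 3, Lemma 1 gives $R_n^{(l)}\le\varepsilon/2$ and $R_n^{(u)}\ge(1-\varepsilon)/2$ whenever $cs_1/\varepsilon\le n\le\varepsilon(s_c-2)$. Now apply Theorem 1. ∎

## C Necessary Lemmas

### C.1 Proof of Lemma 1

Without labels, accept $x$ exactly when every union of $c$ regions containing the sample also contains $x$. This rule never accepts an OOD point. Among any $n+1$ ID points, those rejected when left out form a $c$-isolated set. By exchangeability, the probability of rejecting a fresh ID point is at most $s_c/(n+1)$.

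With labels, accept the union of the closures of the $c$ classwise samples. Again no OOD point is accepted. Within each class, the points rejected when left out form a 1-isolated set, so the rejection probability is at most $cs_1/(n+1)$.

For the lower bound, take a $c$-isolated set $S$ of size $s$ and fix $x_0\in S$. Draw $y$ uniformly from $S\setminus\{x_0\}$, and use its $c$ covering regions as the classes. Label each point by the first region containing it. Let $\mathbb P_{\rm ood}$ be the point mass at $y$. Let $\mathbb P_{\rm id}$ give mass $1-\eta$ to $x_0$ and spread mass $\eta$ uniformly over $S\setminus\{x_0,y\}$.

Draw a test point $x$ uniformly from $S\setminus\{x_0,y\}$. It is absent from the sample with probability at least $1-n\eta/(s-2)$. Given this event and the sample, $(x,y)$ is a uniform ordered pair of distinct unseen points of $S\setminus\{x_0\}$. The conditional probabilities of rejecting $x$ and of accepting $y$ therefore sum to 1. Each has weight at least $\eta/2$ in the error. ∎

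### C.2 Proof of Lemma 2

*Rows and columns.* Type-0 parts lie in rows by definition. In any scheme built from leaves of length $L$, the length and the number of parts are multiples of $L$, and part $a$ consists of positions congruent to $a$ modulo $L$. These properties hold for leaves and are preserved by both operations. Hence type-1 parts lie in columns.

*Isolation.* By Pascal's rule, every part of $\Sigma_\Lambda(k,j)$ has size $\sigma$. A gadget word $y$ thus has $qD_j/\sigma$ parts of each type. Any $z\ne y$ lies in $h(y,b,P)$, where $b=y_{\delta(y,z)}$ and $P$ is the type-$b$ part containing $\delta(y,z)$. None of these regions contains $y$.

*Number of words.* Define the *rate* of a scheme as the logarithm of its number of words divided by its length. Taking powers preserves the rate. Since $\log N!\ge N(\log N-2)$,
$${\rm rate}(U\bowtie V)\ge\min\Big\{{\rm rate}(U),\ {\rm rate}(V)-\frac2{{\rm length}(V)}\Big\}.$$
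Suppose the leaf has length $\lambda$. For $k\ge1$, the length of $\Sigma_\Lambda(k,j-1)$ is at least $2^{j-1}\lambda$, because $N\ge2$ in every join. By induction, the recursion lowers the rate by at most $\sum_{i=1}^j2^{2-i}/\lambda\le4/\lambda$. Both applications have $\lambda\ge16$, and the initial rate is 1. The final rate is therefore at least $\frac12$.

*Length.* Suppose all schemes at stage $j-1$ have length at most $D$, where $D\ge16$. The powers entering the next join have length at most $D^2$, so the join has length at most $2D^22^{D^2}\le2^{2^D}$. Each stage thus adds at most 2 to $\log^*$ of the length bound. There are $2j$ stages in all, and $\log^*16=3$. ∎

### C.3 Proof of Lemma 3

(a) Let $z'\in A$ attain the maximum. The region splits $\{x,z'\}$, so by Fact A, $y$ agrees with $x$ before $\delta(x,z')$. Thus $\delta(y,z)=r$ and $y_r=x_r$. Since $z$ lies in the region, $r\in P$ and $y_r=b$.

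(b) Let $y$ and $b$ witness the comb. Unfolding the construction of the type-$b$ scheme gives a tree of nested intervals of positions, each carrying a scheme. By induction down this tree, a part of a word meets each interval either in the empty set or in a single part of the corresponding subword.

Let $\rho(Q)$ be the rank of the lowest node containing $Q$. This is monotone, because ranks do not decrease toward the root.

If $|Q|\ge2$, that node is neither a leaf nor a concatenation, so it is a join. Then $Q$ consists of a nonempty set $Q^-$ in one head and a nonempty set $Q^+$ in one tail $E$. A head has smaller rank than its join, so $\rho(Q^-)<\rho(Q)$.

Put $Z=\{z_r:r\in Q^+\}$. Suppose, for a contradiction, that $h(y',b',P')$ contains $z_{r_0}$ for some $r_0\in Q^-$, contains two words of $Z$, and splits $Z$. By Fact A, $y'$ agrees with $y$ before $\min Q^+$. Hence $\delta(y',z_{r_0})=r_0$, which gives $r_0\in P'$ and $b'=b$. The words $y$ and $y'$ agree on the head, so $P'$ uses the same part of that head as $Q$ does. There are two cases.

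- **$P'$ meets $E$.** Both words then pair this head with $E$. By the definition of a join, they agree on $E$, and $Q^+\subseteq P'$. The region then contains all of $Z$, a contradiction.
- **$P'$ misses $E$.** Every word of $Z$ in the region then agrees with $y'$ through the end of $E$. But any two words of $Z$ differ inside $E$, again a contradiction. ∎

### C.4 Proof of Lemma 4

Call two points *equivalent over* a finite set $B$ if they lie in the same sets ${\rm cl}(A)$, $A\subseteq B$. We first record a standard consequence of $s_1<\infty$.

**Lemma 5.** Let $d=s_1<\infty$.

(a) Every finite set has a subset of size at most $d$ with the same closure.

(b) There are at most $(|B|+2)^{d^2}$ equivalence classes over $B$.

*Proof.* (a) A minimal subset with the same closure is 1-isolated.

(b) By (a), the subsets of $B$ have at most $(|B|+1)^d$ distinct closures. The class of $x$ is determined by the intersection of those closures that contain $x$. Write this intersection irredundantly as $C_1\cap\dots\cap C_m$. For each $i$, choose a point outside $C_i$ and inside all the other $C_j$. These points form a 1-isolated set, so $m\le d$. The number of classes is thus at most $((|B|+1)^d+1)^d\le(|B|+2)^{d^2}$. ∎

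We now define the descent. In round $t$, first pass from $T_{t-1}$ to $F(T_{t-1})$. Then, for each $i$ with $g_i\mid t$, keep only a largest equivalence class over the pivots chosen so far in the current $(i+1)$-window. Let $b_{i,t}$ be the number of those pivots, and let $T_t$ be the set that remains. The sets $T_t$ are nonempty and strictly decreasing, so the process ends at a singleton $\{y\}$.

For part (b) of Lemma 4, let $t$ be the last round of $I$. Both $x$ and $y$ lie in $T_t$, so they are equivalent over a set containing $A$.

For part (a), the passages to $F$ reduce $\log|T|$ by at most $\alpha M$ in total. By Lemma 5(b), the refinement indexed by $(i,t)$ reduces it by at most
$$d^2\log(b_{i,t}+2)\le d^2\Big(\log g_{i+1}+\frac{2b_{i,t}}{g_{i+1}}\Big).$$
For fixed $i$ there are at most $M/g_i$ refinements, and each pivot is counted in at most $g_{i+1}/g_i$ of them. Since $\log g_{i+1}=4\sqrt{g_i}$, their total cost is at most
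$$d^2\Big(\frac{4M}{\sqrt{g_i}}+\frac{2M}{g_i}\Big)\le\frac{6d^2M}{\sqrt{g_i}}.$$
As $\sum_ig_i^{-1/2}<2$, we obtain $\log|S|\le(\alpha+12d^2)M$.

Finally, $\sqrt{g_{i+1}}=4^{\sqrt{g_i}}$ implies $g_{\log^*M}\ge M\ge\tau$. So all rounds lie in the first $(\log^*M)$-window. ∎
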